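\documentclass[reqno,10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{propos}[thm]{Proposition}
\newtheorem{rema}{Remark}[section]
\numberwithin{equation}{section}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\eps{\varepsilon}
\def\QED{\hfill$\square$\vskip 3mm}

\begin{document}

\title{On the Waiting Time for a Last In First Out M/M/1 Queue with General Impatience\footnote{AMS classification: Primary 60K25; secondary 60K05, 45D05. Key words and phrases: last in first out, impatience, waiting time, power law, phase transition, Volterra equation.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\begin{minipage}{10.8cm}
{\bf Abstract}: Letters reach an M/M/1 queue at rate $\lambda$ and are answered at rate $\mu$, the most recent first. A letter is dropped when its wait exceeds its patience; patience times are i.i.d.\ with tail $H$. For every $H$, we prove that the waiting time of the $n$-th answered letter converges in total variation to a limit $W$ determined by a Volterra equation. In contrast with constant patience, random patience can give $W$ a power-law (regularly varying) tail when $\lambda>\mu$. If $H$ is regularly varying with index $-\alpha$, $0\le\alpha<1$, this happens at exactly one rate $\lambda_c$, which exceeds $\mu$ unless $H\equiv1$. At that rate $\P(W>t)\sim C\sqrt{H(t)/t}$, and for $\alpha>0$ the density of $W$ has exponent $(3+\alpha)/2$. If $H(t)\sim c/t$, the density has a power-law tail on a whole half-line $\lambda\ge\lambda_c$, and its exponent increases continuously from $2$ to $\infty$.
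\end{minipage}\end{center}

\section{Introduction and statement of the results}

Oliveira and Barab\'asi \cite{OB} found that the times Darwin and Einstein took to answer letters have a density close to a power law with exponent $3/2$, although both men answered less than a third of their mail. A queue that models them must be supercritical: its arrival rate $\lambda$ exceeds its service rate $\mu$. When each letter carries a fixed random priority, the exponent $3/2$ persists in this regime; see \cite{V,GL}. Wang and Wu \cite{WW} asked whether an everyday rule of priority can also produce a supercritical power law. They studied the M/M/1 queue in which the most recent letter is answered first and letters older than a constant $T$ are dropped. Their main theorem gives the limit law of the waiting time of answered letters, in terms of the mean number $M$ of arrivals in a cycle. The limit density has a power-law shape on $(0,T)$ when $\lambda=\mu$, and decays exponentially when $\lambda\neq\mu$.

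In this paper we extend that theorem to an arbitrary law of the patience time. For patience tails that are $o(1/t)$, asymptotic to $c/t$, or regularly varying with index in $(-1,0]$, we then determine at which arrival rates a power law occurs, and with which exponent. The question of \cite{WW} turns out to have a positive answer for the last in first out rule, once patience is allowed a heavy tail.

Queues with impatience go back to Barrer \cite{Ba}. General patience laws have been much studied under first in first out service \cite{BBH,BPSZ}. The exact results that we know of for last in first out service concern constant or exponential patience. For constant patience, besides \cite{WW}, there is the work of Doshi and Heffes \cite{DH}, and that of Keilson and Seidmann \cite{KS} and of Parlar, Perry and Stadje \cite{PPS} on an equivalent model of perishable inventory. Exponential patience, with several servers, was treated by Jouini \cite{J} and by Jouini and Roubos \cite{JR}. With finite constant or exponential patience, the phase transition described below does not occur.

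The model is as follows. Customers arrive in a Poisson process of rate $\lambda>0$, and a single server gives independent exponential services of rate $\mu>0$. The customers have i.i.d.\ patience times in $[0,\infty]$, independent of arrivals and services, and $H(t)$ is the probability that a patience time exceeds $t$. A waiting customer leaves when his wait exceeds his patience. Services are never interrupted, and a server who becomes free takes the most recent of the waiting customers. Customer $0$ enters the empty system at time $0$. Let $W_n$ be the waiting time of the $n$-th customer to enter service after him, and let $B\in(0,\infty]$ be the length of the first busy period. We fix $\mu$ and $H$, let $\lambda$ vary, and put
$$\rho=\lambda/\mu,\qquad \kappa=1/\E(B),\qquad q=\P(B=\infty).$$
The {\it response rate} is the long-run ratio of the number of customers served to the number of arrivals. We write $*$ for convolution on $[0,\infty)$.

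We begin with the busy period.

\begin{propos}\label{p1}
i) On $(0,\infty)$, $B$ has a density $f$, which is the unique locally bounded solution of
\begin{equation}\label{volt}
f+f*\nu=\nu,\qquad\text{where }\ \nu(t)=\mu-\lambda\int_0^tH(s)f(s)\,ds .
\end{equation}
Moreover $\nu(\infty)=\kappa$, and the response rate is almost surely $\mu/(\lambda+\kappa)$.

ii) There is $\lambda_c\in[\mu,\infty]$ such that $\E(B)<\infty$ if and only if $\lambda<\lambda_c$. We have $\lambda_c>\mu$ unless $H\equiv1$, and $\lambda_c=\infty$ if $tH(t)\to0$ as $t\to\infty$.
\end{propos}

The limit theorem needs no assumption on the load or on the patience.

\begin{thm}\label{th1}
For all $\lambda,\mu$ and $H$, $W_n$ converges in total variation to a finite random variable $W$ with $\P(W=0)=\kappa/\mu$ and with density
$$p(t)=\rho H(t)f(t),\qquad t>0.$$
Thus $\P(W>t)=(\nu(t)-\kappa)/\mu$. If $\lambda<\lambda_c$, then $\E(e^{\theta W})<\infty$ for all $\theta<(\sqrt{\lambda+\kappa}-\sqrt\lambda)^2$.
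\end{thm}

Our main results concern $\lambda\ge\lambda_c$, where the response rate is $\mu/\lambda$. Recall that a positive function $G$ is {\it regularly varying with index $\beta$} if $G(xt)/G(t)\to x^\beta$ as $t\to\infty$, for every $x>0$.

\begin{thm}\label{th2}
Suppose that $H$ is regularly varying with index $-\alpha$, where $0\le\alpha<1$.

i) We have $\lambda_c<\infty$. The probability $q$ is continuous in $\lambda$, and $q>0$ if and only if $\lambda>\lambda_c$.

ii) If $\lambda=\lambda_c$, then, as $t\to\infty$,
$$\P(W>t)\sim\frac{c_\alpha}{\mu}\sqrt{\frac{\lambda_cH(t)}{t}},\qquad
c_\alpha=\sqrt{\frac{(1-\alpha)\cos(\pi\alpha/2)}{(1+\alpha)\pi}} .$$

iii) If $\lambda=\lambda_c$ and $\alpha>0$, then also
$$p(t)\sim\frac{(1+\alpha)c_\alpha}{2\mu}\sqrt{\lambda_cH(t)}\;t^{-3/2}.$$

iv) If $\lambda>\lambda_c$ and $H(\infty)=0$, then $-\log\P(W>t)\sim\lambda q^2\int_0^tH(s)\,ds$. If $\lambda>\lambda_c$ and $H(\infty)>0$, then $\E(e^{\theta W})<\infty$ for some $\theta>0$.
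\end{thm}

On the borderline $H(t)\sim c/t$, the power law needs no tuning of $\lambda$.

\begin{thm}\label{th3}
Suppose that $tH(t)\to c\in(0,\infty)$. Then $\mu<\lambda_c<\infty$, and $q>0$ if and only if $\lambda\ge\lambda_c$. For every $\lambda\ge\lambda_c$, with $\gamma=\lambda cq^2$, the tail $\P(W>t)$ is regularly varying with index $-\gamma$, and
$$p(t)\sim\gamma\,\P(W>t)/t .$$
The map $\lambda\mapsto\gamma$ is a continuous increasing bijection from $[\lambda_c,\infty)$ onto $[1,\infty)$. In particular, $q$ jumps at $\lambda_c$ from $0$ to $(\lambda_cc)^{-1/2}$.
\end{thm}

\begin{rema}\label{r1}\rm
If $H=1$ on $[0,T)$, nobody leaves unserved before time $T$. On $(0,T)$, $f$ is then the classical busy period density
$$f_0(t)=\rho^{-1/2}\,t^{-1}e^{-(\lambda+\mu)t}I_1(2t\sqrt{\lambda\mu}),$$
where $I_1$ is the modified Bessel function. Put $F_0=\int_0^Tf_0$. For constant patience $T<\infty$, Theorem \ref{th1} gives $\P(W>x)=\rho\int_x^Tf_0$ for $0\le x\le T$. This is the law found in \cite{WW}, with $M=1+\lambda\E(B)=1+\rho/(1-\rho F_0)$. For this special case see also \cite{KS}.
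\end{rema}

\begin{rema}\rm
Under first in first out service, the offered waiting time is stable whenever $\lambda H(\infty)<\mu$ \cite{BBH}. Here the server may stay busy for ever even though every patience time is finite. The alternative ``$q=0$ or $\lambda cq^2\ge1$'' in Theorem \ref{th3} has the same form as that of Aizenman and Newman \cite{AN} for inverse-square percolation, although we use no result from that theory.
\end{rema}

Let us return to the letters. The exponent $3/2$ corresponds to a tail of order $t^{-1/2}$, that is, to $\alpha=0$; in this case we prove the asymptotics of the tail only, not of the density. Suppose that a letter is kept for ever with probability $h\in(0,1)$, and is otherwise dropped at age $T<\infty$. Proposition \ref{p1} and Remark \ref{r1} give
$$\mu-\lambda[h+(1-h)F_0]=\kappa-\lambda hq .$$
Since $\kappa q=0$, Theorem \ref{th2} shows that $\lambda_c$ is the unique zero of the left side. Given any $\lambda>\mu$ and $T$, we have $F_0<1/\rho$, and the choice $h=(1/\rho-F_0)/(1-F_0)$ makes $\lambda$ critical. Then the response rate is $1/\rho$ and $\P(W>t)\sim\mu^{-1}\sqrt{\lambda h/(\pi t)}$. So every response rate in $(0,1)$ is compatible with the exponent observed in \cite{OB}, for a suitably tuned $h$.

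\section{Proofs}

We first remove the idle periods. Consider a {\it stack} $\Sigma_t$, empty at time $0$. Customers join it at rate $\lambda$ and leave it when their patience runs out. At the points of an independent Poisson process of rate $\mu$, called {\it epochs}, the most recent customer in the stack is removed. An epoch that finds the stack empty is called {\it void}. For constant patience this is the inventory model of \cite{KS,PPS}.

During a busy period, the waiting customers evolve as the stack, with the service completions as epochs, and the period ends at the first void epoch. The stack starts afresh at each void epoch. Gluing the busy periods together therefore gives the stack process. In this representation, $B$ is the first void epoch, and $W_n$ is the age of the customer removed at the $n$-th epoch, or $0$ if that epoch is void.

Older customers have no influence on younger ones. This gives the {\it restriction property}: the members of $\Sigma_t$ who arrived after time $x$ form the stack started empty at $x$. It is the fact behind the identification, also used in \cite{WW}, of a last in first out wait with a busy period.

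Throughout, we write
$$a=\lambda H,\qquad g=af,\qquad u(t)=\P(B>t),$$
and $A,U,N$ for the integrals over $[0,t]$ of $a,u,\nu$. Note that $u(t)\ge e^{-\mu t}$. A hat denotes the Laplace transform, $tf$ denotes the function $t\mapsto tf(t)$, and $C$ is a constant that may change from line to line.

\vskip3mm
{\it Proof of i) of Proposition \ref{p1}.} Define
$$\nu(t)=\mu\P(\Sigma_t=\emptyset),\qquad f(t)=\mu\P(\Sigma_t=\emptyset,\ B>t).$$
We use the Mecke formula \cite[Theorem 4.1]{LP}: the mean of a sum over the points of a Poisson process equals the integral, against the intensity, of the mean of the summand with a point inserted. Applied to the epochs, it shows that $f$ is the density of $B$. Restarting the stack at $B$ gives $\nu=f+f*\nu$.

A customer who arrives at $t-s$ is the most recent member of $\Sigma_t$ if and only if two things happen. His patience exceeds $s$, and the stack started empty at $t-s$ has no void epoch before $t$ and is empty at $t$. These events are independent, with probabilities $H(s)$ and $f(s)/\mu$. The Mecke formula for the arrivals gives
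$$1-\nu(t)/\mu=\int_0^t\lambda H(s)f(s)\mu^{-1}ds,$$
which proves (\ref{volt}). Two locally bounded solutions satisfy $|f_1-f_2|(t)\le C\int_0^t|f_1-f_2|$ on each bounded interval, so they agree by Gronwall's lemma.

Let $\varphi(s)=1-\hat f(s)=s\hat u(s)$. Then (\ref{volt}) becomes
\begin{equation}\label{lap}
\varphi(s)=\frac1{1+\hat\nu(s)}=\frac{s}{s+\mu-\hat g(s)},\qquad s>0 .
\end{equation}
Dividing by $s$ and letting $s\downarrow0$ gives $\E(B)=1/\nu(\infty)$. Finally, in the time of the stack, epochs, arrivals and void epochs have the almost sure long-run rates $\mu$, $\lambda$ and $\kappa$. Each epoch completes one service. The arrivals to the queue are those to the stack, and one more for each void epoch. So the response rate is $\mu/(\lambda+\kappa)$. \QED

We record some consequences of (\ref{volt}). By iteration, $\nu=\sum_{n\ge1}f^{*n}$. Since $0\le f\le\nu$ and $\nu'=-af$ almost everywhere, $\nu$ is positive and non-increasing, and
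\begin{equation}\label{haz}
\nu(t)=\mu\exp\Big(-\int_0^ta(s)r(s)\,ds\Big)\ge\mu e^{-A(t)},\qquad r:=f/\nu\in[0,1].
\end{equation}
From (\ref{lap}) we obtain
\begin{equation}\label{conv}
u+u*\nu=1,\qquad f=\mu u-g*u,\qquad q=1/(1+N(\infty)).
\end{equation}
The first of these with the monotonicity of $u$, and an integration by parts, give
\begin{equation}\label{N}
u(t)(1+N(t))\le1,\qquad N(t)-t\nu(t)=\int_0^tsg(s)\,ds .
\end{equation}
Differentiating the two expressions in (\ref{lap}) gives
\begin{equation}\label{diff}
t\nu=\Pi*(tf),\qquad tf=u-k-k*(tg).
\end{equation}
Here $\Pi$ is the convolution square of the measure $\delta_0+\nu(t)dt$, so it has mass $q^{-2}$, and $k=(u*u)'$, so that $\hat k(s)=\varphi(s)^2/s$.

\vskip3mm
{\it Proof of ii) of Proposition \ref{p1}.} Couple two arrival rates by thinning, with the same epochs. The inclusion $\Sigma\subset\Sigma'$ between the stacks is preserved by arrivals and by losses of patience. It is also preserved at an epoch, because the most recent member of $\Sigma'$ either is the most recent member of $\Sigma$ or is not in $\Sigma$. Hence $u(t)$ and $q$ are non-decreasing in $\lambda$, and $\kappa$ is non-increasing. The law of the arrivals on a bounded interval is continuous in $\lambda$ for total variation. Hence $u(t)$, $\nu(t)$ and $f(t)$ are continuous in $\lambda$, locally uniformly in $t$.

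By i),
$$\kappa-\lambda H(\infty)q=\mu-\lambda H(\infty)-\lambda\int_0^\infty(H(t)-H(\infty))f(t)\,dt .$$
The right side is continuous in $\lambda$, since the integral over $(t,\infty)$ is at most $H(t)-H(\infty)$. As $\kappa q=0$, the left side is positive exactly when $\kappa>0$. So $\{\lambda:\kappa>0\}$ is an open interval $(0,\lambda_c)$. From $\kappa=\mu-\lambda\E(H(B);B<\infty)$ we get $\lambda_c\ge\mu$. If $H\not\equiv1$, this expectation is less than $1$ because $B$ is unbounded, so $\lambda_c>\mu$.

If $\kappa=0$, then $N(\infty)=\int_0^\infty ta(t)f(t)\,dt$. By (\ref{conv}),
\begin{equation}\label{dich}
\kappa=0\ \text{ and }\ \sup_t tH(t)<\infty\quad\Longrightarrow\quad N(\infty)<\infty\ \text{ and }\ q>0 .
\end{equation}
If $tH(t)\to0$, then $A(t)=o(\log t)$, and $N(\infty)=\infty$ by (\ref{haz}). So $\kappa>0$ for every $\lambda$. \QED

{\it Proof of Theorem \ref{th1}.} Place the arrivals and epochs on $(-\infty,0)$, and let $\Sigma^{(s)}$ be the content at time $0$ of the stack started empty at $-s$. Let $Z$ be the age of the most recent member of $\bigcup_s\Sigma^{(s)}$, with $Z=\infty$ if there is none. By the restriction property, $\Sigma^{(s)}$ is non-empty if and only if $Z<s$, and then its most recent member has age $Z$. Thus $\P(Z\ge s)=\nu(s)/\mu$. So $Z$ has density $p$ on $(0,\infty)$ and $\P(Z=\infty)=\kappa/\mu$.

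Let $-S_n$ be the $n$-th epoch before $0$. In the original stack, the first $n$ gaps between epochs are i.i.d.\ and independent of the homogeneous arrival process. Looking back from the $n$-th epoch, we see that $W_n$ has the law of $Z$ replaced by $0$ on $\{Z\ge S_n\}$. Let $W$ be $Z$ replaced by $0$ on $\{Z=\infty\}$. The two variables differ with probability $\P(S_n\le Z<\infty)$, which tends to $0$.

Now let $\kappa>0$ and $0<\theta<(\sqrt{\lambda+\kappa}-\sqrt\lambda)^2$. Put $J=J(t)=\int_0^te^{\theta s}u(s)\,ds$. Integration by parts gives $\int_0^t(e^{\theta s}-1)f(s)\,ds\le\theta J$. Therefore
$$\int_0^te^{\theta s}f(s)\,ds\le1+\theta J,\qquad\int_0^te^{\theta s}g(s)\,ds\le\mu-\kappa+\lambda\theta J .$$
Since $\mu u=f+g*u$, we get $\mu J\le1+\theta J+(\mu-\kappa+\lambda\theta J)J$, that is,
$$\lambda\theta J^2-(\kappa-\theta)J+1\ge0 .$$
For our $\theta$ this polynomial has two distinct positive roots. As $J$ is continuous and $J(0)=0$, it never passes the smaller root. Hence $\E(e^{\theta B})<\infty$, and we conclude by $p\le\rho f$. \QED

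The proof of Theorem \ref{th2} rests on the next lemma, which identifies the possible scaling limits of (\ref{volt}). We turn the limit equation into one with a positive definite memory kernel, and apply the energy method for such equations that goes back to Levin \cite{Le}; see also \cite{GLS}.

\begin{lemma}\label{l1}
Let $0\le\alpha<1$ and $b=(1-\alpha)/2$. For a measure $\Lambda$ on $(0,\infty)$, put
$$\Phi(s)=\int(1-e^{-st})\Lambda(dt),\qquad\Psi(s)=\int(1-e^{-st})t^{-\alpha}\Lambda(dt).$$
Suppose that $\Phi(s)\Psi(s)=s$, $\Phi(s)\le Cs^b$ and $\Psi(s)\le Cs^{1-b}$ for all $s>0$. Then $\Phi(s)=x_*s^b$, where $x_*=\sqrt{\Gamma(2-b)/\Gamma(1+b)}$.
\end{lemma}

{\it Proof.} If $\alpha=0$, then $\Phi=\Psi$ and the claim is clear. Let $\alpha>0$, and put $x(\tau)=e^{-b\tau}\Phi(e^\tau)$ for $\tau\in\R$. Then $1/x(\tau)=e^{(b-1)\tau}\Psi(e^\tau)$, so $1/C\le x\le C$. Since $0\le s\Phi'\le\Phi$ and $s^2|\Phi''|\le2\Phi$, both $x'$ and $x''$ are bounded.

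Writing $t^{-\alpha}$ as a Gamma integral, we find
$$\Psi'(s)=\frac1{\Gamma(\alpha)}\int_0^\infty z^{\alpha-1}\Phi'(s+z)\,dz .$$
With $s=e^\tau$ and $z=s(e^y-1)$, this reads
$$\frac{1-b}{x(\tau)}-\frac{x'(\tau)}{x(\tau)^2}=\int_0^\infty j(y)\,(bx+x')(\tau+y)\,dy,\qquad
j(y)=\frac{e^{-by}(1-e^{-y})^{\alpha-1}}{\Gamma(\alpha)} .$$
Put $\bar\jmath(y)=\int_y^\infty j$, $K=\bar\jmath(0)=\Gamma(b)/\Gamma(1-b)$ and $\ell=j+b\bar\jmath$. Let $V(x)=(1-b)\log x-bKx^2/2$. An integration by parts gives
\begin{equation}\label{mem}
V'(x(\tau))=\frac{x'(\tau)}{x(\tau)^2}+\int_0^\infty\ell(y)x'(\tau+y)\,dy .
\end{equation}
The function $V'$ is strictly decreasing and vanishes at $x_*$. Also $\int_0^\infty(1+y)\ell(y)\,dy<\infty$. By the binomial series, $\ell$ is a sum of the functions $e^{-(b+n)y}$, $n\ge0$, with non-negative coefficients. So the kernel $\ell(|\sigma-\tau|)$ is positive semi-definite.

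Multiply (\ref{mem}) by $x'(\tau)$ and integrate over $[\tau_1,\tau_2]$. The part of the double integral in which $\tau+y\le\tau_2$ equals
$$\frac12\iint_{[\tau_1,\tau_2]^2}\ell(|\sigma-\tau|)x'(\sigma)x'(\tau)\,d\sigma\,d\tau\ge0 .$$
Bounding the other part, we obtain
\begin{equation}\label{energy}
\int_{\tau_1}^{\tau_2}\Big(\frac{x'}x\Big)^2d\tau\le V(x(\tau_2))-V(x(\tau_1))+\|x'\|_\infty\sup_{\sigma\ge\tau_2}|x'(\sigma)|\int_0^\infty y\ell(y)\,dy .
\end{equation}
The right side is bounded, so $x'\in L^2(\R)$. Since $x''$ is bounded, $x'(\tau)\to0$ as $\tau\to\pm\infty$. Then (\ref{mem}) shows that $x(\tau)\to x_*$ at both ends. Letting $\tau_1\to-\infty$ and $\tau_2\to\infty$ in (\ref{energy}) gives $x'\equiv0$. \QED

We shall use three standard facts about a function $G$ that is regularly varying with index $\beta$ \cite[Section 1.5]{BGT}. The convergence $G(xt)/G(t)\to x^\beta$ is locally uniform in $x>0$. By Karamata's theorem, $\int_0^tG\sim tG(t)/(\beta+1)$ if $\beta>-1$ and $G$ is locally integrable, and $\int_t^\infty G\sim tG(t)/|\beta+1|$ if $\beta<-1$. By Potter's bound, for each $\eps>0$ we have $G(xt)/G(t)\le2x^{\beta-\eps}$ whenever $x\le1$ and $xt$ is large enough. In the proof of Theorem \ref{th2} we keep the notation $b=(1-\alpha)/2$.

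\vskip3mm
{\it Proof of i) and ii) of Theorem \ref{th2}.} {\it Step 1: an a priori bound.} Let $v(t)=U(t)/t$. It decreases to $q$, and $v\ge u$. Integrate $u*\nu\le1$, and use the concavity of $U$ and of $N$:
$$t\ge\int_0^tU(t-s)\nu(s)\,ds\ge v(t)\int_0^tN(s)\,ds\ge\tfrac12\,t\,v(t)N(t).$$
Together with (\ref{N}), this gives
$$-t^2v'(t)=\int_0^tsf(s)\,ds\le\frac{N(t)}{a(t)}\le\frac2{a(t)v(t)} .$$
Hence
\begin{equation}\label{apriori}
0\le v(t)^2-q^2\le\frac4\lambda\int_t^\infty\frac{ds}{s^2H(s)}\sim\frac{4}{(1-\alpha)\,ta(t)} .
\end{equation}
So $v(t)\to q$ locally uniformly in $\lambda$, and $q$ is continuous in $\lambda$. Since $v(1)\ge e^{-\mu}$, (\ref{apriori}) at $t=1$ shows that $q>0$ for large $\lambda$. Thus $\{\lambda:q>0\}=(\lambda_c',\infty)$, with $\lambda_c\le\lambda_c'<\infty$.

{\it Step 2: scaling limits.} Fix $\lambda\in[\lambda_c,\lambda_c']$, so that $\kappa=q=0$. Then $\nu(t)=\int_t^\infty af\le a(t)u(t)$. By (\ref{apriori}), and by $u\le1$ for $t\le1$,
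\begin{equation}\label{bounds}
u(t)\le C/\sqrt{ta(t)},\qquad\nu(t)\le C\sqrt{a(t)/t},\qquad t>0 .
\end{equation}
Take any $t_n\to\infty$, and set
$$u_n(t)=\sqrt{t_na(t_n)}\,u(t_nt),\qquad\nu_n(t)=\sqrt{t_n/a(t_n)}\,\nu(t_nt).$$
By (\ref{volt}) and (\ref{conv}),
\begin{equation}\label{scaled}
d\nu_n(t)=\frac{a(t_nt)}{a(t_n)}\,du_n(t),\qquad(u_n*\nu_n)(t)=1-u(t_nt)\to1 .
\end{equation}
Fix $\alpha'\in(\alpha,1)$. Potter's bound and the boundedness of $a$ give $1\le a(t_nt)/a(t_n)\le Ct^{-\alpha'}$ for all $t\le1$. So, by (\ref{bounds}), the non-increasing functions $u_n$ and $\nu_n$ are at most $C\max(1,t^{-(1+\alpha')/2})$.

By Helly's theorem they converge pointwise along a subsequence, to $u_*$ and $\nu_*$ say. Their Laplace transforms converge too, by dominated convergence. From (\ref{bounds}) and (\ref{scaled}),
$$u_*(t)\le Ct^{-b},\quad\nu_*(t)\le Ct^{b-1},\quad d\nu_*=t^{-\alpha}du_*,\quad\hat u_*(s)\hat\nu_*(s)=1/s .$$
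Both limits vanish at infinity. So Lemma \ref{l1} applies to $\Lambda=-du_*$, with $\Phi=s\hat u_*$ and $\Psi=s\hat\nu_*$. It gives
$$u_*(t)=\frac{x_*t^{-b}}{\Gamma(1-b)},\qquad\nu_*(t)=\frac{t^{b-1}}{x_*\Gamma(b)},$$
first almost everywhere, and then everywhere by monotonicity. The reflection formula shows that $\nu_*(1)=c_\alpha$, and $u_*(1)=(1-b)c_\alpha/b$. As $(t_n)$ was arbitrary,
\begin{equation}\label{asym}
u(t)\sim\frac{(1-b)c_\alpha}{b\sqrt{\lambda tH(t)}},\qquad\nu(t)\sim c_\alpha\sqrt{\frac{\lambda H(t)}t} .
\end{equation}

{\it Step 3: there is only one critical rate.} For each $t$, $u(t)$ is non-decreasing in $\lambda$. But its equivalent in (\ref{asym}), valid on all of $[\lambda_c,\lambda_c']$, is proportional to $\lambda^{-1/2}$. Hence $\lambda_c'=\lambda_c$, which proves i). Part ii) follows from (\ref{asym}) and Theorem \ref{th1}. \QED

{\it Proof of iii) of Theorem \ref{th2}.} Put $F(t)=tf(t)/u(t)$ and $F^*(t)=\sup_{s\le t}F(s)<\infty$. Since $p=af/\mu$, by (\ref{asym}) it suffices to show that $F(t)\to b$. Fix $\delta,\eps\in(0,1/2)$. Below, $C$ does not depend on $\delta$ or $\eps$, and estimates in $t$ hold beyond a threshold that may depend on them. By (\ref{diff}),
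\begin{equation}\label{split}
F(t)=1-\frac{k(t)+E_1(t)+E_2(t)}{u(t)},
\end{equation}
where $E_1$ and $E_2$ are the integrals of $k(t-s)sg(s)$ over $s\in((1-\delta)t,t)$ and over $s\in(0,(1-\delta)t)$, respectively. Differentiating $(u*u)(t)=2\int_0^{t/2}u(s)u(t-s)\,ds$ gives
\begin{equation}\label{k}
k(t)=u(t/2)^2-2\int_0^{t/2}u(s)f(t-s)\,ds .
\end{equation}
By Fubini's theorem, $\int_0^t|k|\le4\int_0^tu^2$. Because $\alpha>0$, (\ref{asym}) and Karamata's theorem bound this by $C/a(t)$. Therefore
\begin{equation}\label{E1}
|E_1(t)|\le\frac{C\,a(t/2)u(t/2)F^*(t)}{a(\delta t)}\le C\delta^\alpha F^*(t)u(t).
\end{equation}

Let $k_\eps$ be given by (\ref{k}) with the integral restricted to $(\eps t,t/2)$. The functions $x\mapsto u(xt)/u(t)$ converge locally uniformly to $x^{-b}$, and their Stieltjes measures converge weakly on compact subintervals of $(0,\infty)$. So $k_\eps(t)/u(t)^2$ has a finite limit. Moreover
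\begin{equation}\label{keps}
|k(t)-k_\eps(t)|\le4t^{-1}U(\eps t)u(t/2)F^*(t)\le C\eps^{1-b}F^*(t)u(t)^2 .
\end{equation}
Thus $|k(t)|\le(C_\eps+C\eps^{1-b}F^*(t))u(t)^2$. By (\ref{N}), $\int_0^tsg(s)\,ds\le1/u(t)$, and so
$$|k(t)|+|E_2(t)|\le C\delta^{-2b}\big(C_\eps+\eps^{1-b}F^*(t)\big)u(t).$$
Choose $\delta$ small, and then $\eps$ small. With (\ref{split}) and (\ref{E1}), we get $F(t)\le C_{\delta,\eps}+F^*(t)/2$ for large $t$. Hence $F$ is bounded.

Letting $\eps\downarrow0$ in (\ref{keps}) now shows that $k(t)/u(t)^2$ has a finite limit $c_1$. By (\ref{N}), (\ref{asym}) and Karamata's theorem, $u(t)\int_0^{xt}sg(s)\,ds\to c_2x^b$ for all $x>0$, with a constant $c_2$. Consequently, for every $\delta$,
$$\frac{k(t)}{u(t)}\to0,\qquad\frac{E_2(t)}{u(t)}\to c_1c_2\int_0^{1-\delta}(1-x)^{-2b}\,bx^{b-1}dx .$$
By (\ref{split}) and (\ref{E1}), $\limsup F-\liminf F\le C\delta^\alpha$. So $F$ converges. Its limit is $b$, because $\int_t^{2t}F(s)s^{-1}ds=\log(u(t)/u(2t))\to b\log2$. \QED

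{\it Proof of iv) of Theorem \ref{th2}.} Here $q>0$, $\P(W>t)=\nu(t)/\mu$, and $A(t)\ge ta(t)\to\infty$.

We first bound $\nu$ from below. Fix $R>0$ and $\eps\in(0,1)$. Multiply the first identity in (\ref{diff}) by $a(t)/(t\nu(t))$. Since $\nu$ is non-increasing and $a(t)/a(t-R)\to1$, we have for large $t$
$$a(t)\ge(1-\eps)\int_{[0,R]}a(t-s)r(t-s)\,\Pi(ds).$$
Integration gives $(1-\eps)\Pi([0,R])\int_0^tar\le A(t)+O(1)$. As $\Pi$ has mass $q^{-2}$, (\ref{haz}) yields $\limsup_{t\to\infty}(-\log\nu(t))/A(t)\le q^2$.

For the opposite bound, fix $\theta\in(0,q^2)$. Choose $\eps>0$ and $I_0\in(0,q)$ such that
$$\zeta:=\frac{(1+\eps)^2\theta}{q(q-I_0)}<1 .$$
For $\eta>0$ put $a_\eta=\min(a,\eta)$ and
$$w(t)=\exp\Big(\theta\int_0^ta_\eta\Big),\qquad\Omega(t)=\theta\int_0^t(w-1),\qquad I(t)=\int_0^t(w-1)f .$$
Since $a_\eta$ is non-increasing, $w(s+s')\le w(s)w(s')$. Suppose that $I=I(t)\le I_0$, and let $P=\int_0^tf\le1-q$. Integrating by parts, and then using $\nu=\sum f^{*n}$, we get
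\begin{equation}\label{w1}
\int_0^t\Omega af\le\theta\int_0^t(w-1)\nu\le\theta\sum_{n\ge1}\big((P+I)^n-P^n\big)\le\frac{\theta I}{q(q-I_0)} .
\end{equation}

Next we compare $w$ with $a\Omega$. Choose $\delta\in(0,1/2)$ such that $a((1-\delta)t)\le(1+\eps)a(t)$ for large $t$, and put $z=\theta\delta ta_\eta(t)$. Then $w((1-\delta)t)\le e^{-z}w(t)$, and $w\ge e^z$ on $[(1-\delta)t,t]$. So, for large $t$ and every $\eta$,
$$(1+\eps)a(t)\Omega(t)\ge\int_{(1-\delta)t}^t\theta a_\eta(w-1)\ge(1-e^{-z})^2w(t).$$
Fix $L$ with $(1-e^{-\theta\delta L})^2\ge1/(1+\eps)$. If $\eta$ is small, then $ta_\eta(t)\ge L$ for all $t\ge L/\eta$, and hence $w\le(1+\eps)^2a\Omega$ on $[L/\eta,\infty)$. On $[0,L/\eta]$ we have $w\le e^{\theta L}$, and $w\to1$ pointwise as $\eta\downarrow0$. By dominated convergence, we may fix $\eta$ so small that also $\int_0^{L/\eta}(w-1)f<(1-\zeta)I_0$.

By (\ref{w1}), $I(t)\le I_0$ now implies $I(t)<(1-\zeta)I_0+\zeta I(t)\le I_0$. By continuity, $I(t)<I_0$ for all $t$. So (\ref{w1}) holds for all $t$, and since $N(\infty)<\infty$ we get $\int_0^\infty w\nu<\infty$. In particular,
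$$w(t-1)\nu(t)\le\int_{t-1}^tw\nu\le C .$$
If $H(\infty)>0$, then $w$ grows exponentially, and the claim follows. If $H(\infty)=0$, then $\log w(t-1)=\theta A(t)+O(1)$, and we let $\theta\uparrow q^2$. \QED

{\it Proof of Theorem \ref{th3}.} By Proposition \ref{p1}, $\lambda_c>\mu$. By (\ref{dich}), $q>0$ if and only if $\lambda\ge\lambda_c$.

{\it Step 1: the tail.} Let $q>0$, so that $\nu$ is integrable. We split the convolution as is usual for subexponential densities (cf.\ \cite{CNW}). Since $a(t)\le C/t$, (\ref{haz}) shows that $\nu(t-s)/\nu(t)$ is bounded for $s\le t/2$, and tends to $1$ for fixed $s$. Dividing (\ref{volt}) by $\nu(t)$ and using dominated convergence,
\begin{align*}
1&=r(t)+\int_0^{t/2}\big[f(s)+\nu(s)r(t-s)\big]\frac{\nu(t-s)}{\nu(t)}\,ds\\
&=r(t)+(1-q)+(\nu*r)(t)+o(1).
\end{align*}
So the bounded function $y=r+\nu*r$ tends to $q$. By (\ref{volt}), $r=y-f*y$, and hence $r(t)\to q-(1-q)q=q^2$. Thus $ta(t)r(t)\to\gamma$. By (\ref{haz}), $\P(W>t)=\nu(t)/\mu$ is regularly varying with index $-\gamma$, and $p=ar\nu/\mu$ has the stated behaviour. Since $\nu$ is integrable, $\gamma\ge1$.

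{\it Step 2: a criterion on a bounded interval.} Let $\lambda$ be arbitrary, put $m=1+N$, and suppose that $ta(t)\ge\beta>0$ for $t\ge t_0$. By (\ref{N}), for $t\ge t_0$,
$$m(t)+\frac\beta{m(t)}\ge m(t)-t\nu(t)+\beta u(t)\ge m(t_0)-t_0\nu(t_0)+\beta u(t_0)=:Q(t_0),$$
because the middle expression has derivative $(ta(t)-\beta)f(t)\ge0$ almost everywhere. After $t_0$, the continuous function $m$ therefore never takes a value $z$ with $z+\beta/z<Q(t_0)$. As $q=1/m(\infty)$,
\begin{equation}\label{crit}
m(t_0)<z\ \text{ and }\ z+\beta/z<Q(t_0)\quad\Longrightarrow\quad q\ge1/z .
\end{equation}
Take $t_0=1$, $\beta=\lambda\inf_{t\ge1}tH(t)$ and $z=\sqrt\beta$. Since $m(1)\le1+\mu$ and $Q(1)\ge\beta e^{-\mu}$, (\ref{crit}) applies for large $\lambda$. Hence $\lambda_c<\infty$.

{\it Step 3: the exponent.} Suppose that $\gamma>1$ at some rate $\lambda_0$, and let $q_0$ be the value of $q$ there. Choose $\beta\in(q_0^{-2},\lambda_0c)$ and any $z\in(1/q_0,\sqrt\beta)$. At $\lambda_0$ we have $t\nu(t)\to0$, since $\nu$ is monotone and integrable. So, as $t_0\to\infty$,
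$$m(t_0)\to1/q_0<z,\qquad Q(t_0)\to1/q_0+\beta q_0>z+\beta/z .$$
Fix $t_0$ so large that the hypotheses of (\ref{crit}) hold and $\lambda_0\inf_{t\ge t_0}tH(t)>\beta$. These strict inequalities persist for $\lambda$ near $\lambda_0$, where therefore $q\ge1/z$. It follows that $\lambda_0>\lambda_c$, and that $q$ is lower semicontinuous at $\lambda_0$. In particular, $\gamma=1$ at $\lambda_c$.

Since $q$ is positive and non-decreasing on $[\lambda_c,\infty)$, $\gamma=\lambda cq^2$ is strictly increasing there and tends to infinity. So $\gamma>1$, and $q$ is lower semicontinuous, on all of $(\lambda_c,\infty)$. Finally, $q=\inf_tu(t)$ is upper semicontinuous in $\lambda$. Being non-decreasing, it is then also right-continuous at $\lambda_c$. Hence $\gamma$ is continuous on $[\lambda_c,\infty)$. \QED

\begin{thebibliography}{99}
\bibitem{AN} M. Aizenman and C. M. Newman (1986) Discontinuity of the percolation density in one-dimensional $1/|x-y|^2$ percolation models, Comm. Math. Phys. 107, pp 611--647

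\bibitem{BBH} F. Baccelli, P. Boyer and G. H\'ebuterne (1984) Single-server queues with impatient customers, Adv. Appl. Probab. 16, pp 887--905

\bibitem{Ba} D. Y. Barrer (1957) Queuing with impatient customers and ordered service, Oper. Res. 5, pp 650--656

\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels (1987) Regular Variation, Cambridge University Press

\bibitem{BPSZ} O. Boxma, D. Perry, W. Stadje and S. Zacks (2010) The busy period of an M/G/1 queue with customer impatience, J. Appl. Probab. 47, pp 130--145

\bibitem{CNW} J. Chover, P. Ney and S. Wainger (1973) Functions of probability measures, J. Analyse Math. 26, pp 255--302

\bibitem{DH} B. T. Doshi and H. Heffes (1986) Overload performance of several processor queueing disciplines for the M/M/1 queue, IEEE Trans. Commun. 34, pp 538--546

\bibitem{GL} G. Grinstein and R. Linsker (2006) Biased diffusion and universality in model queues, Phys. Rev. Lett. 97, 130201

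\bibitem{GLS} G. Gripenberg, S.-O. Londen and O. Staffans (1990) Volterra Integral and Functional Equations, Cambridge University Press

\bibitem{J} O. Jouini (2012) Analysis of a last come first served queueing system with customer abandonment, Comput. Oper. Res. 39, pp 3040--3045

\bibitem{JR} O. Jouini and A. Roubos (2014) On multiple priority multi-server queues with impatience, J. Oper. Res. Soc. 65, pp 616--632

\bibitem{KS} J. Keilson and A. Seidmann (1990) Product selection policies for perishable inventory systems, Working Paper OR 226-90, MIT Operations Research Center

\bibitem{LP} G. Last and M. Penrose (2018) Lectures on the Poisson Process, Cambridge University Press

\bibitem{Le} J. J. Levin (1963) The asymptotic behavior of the solution of a Volterra equation, Proc. Amer. Math. Soc. 14, pp 534--541

\bibitem{OB} J. G. Oliveira and A.-L. Barab\'asi (2005) Darwin and Einstein correspondence patterns, Nature 437, p. 1251

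\bibitem{PPS} M. Parlar, D. Perry and W. Stadje (2011) FIFO versus LIFO issuing policies for stochastic perishable inventory systems, Methodol. Comput. Appl. Probab. 13, pp 405--417

\bibitem{V} A. V\'azquez, J. G. Oliveira, Z. Dezs\H{o}, K.-I. Goh, I. Kondor and A.-L. Barab\'asi (2006) Modeling bursts and heavy tails in human dynamics, Phys. Rev. E 73, 036127

\bibitem{WW} F. Wang and X.-Y. Wu (2017) On the waiting time for a M/M/1 queue with impatience, arXiv:1704.01709
\end{thebibliography}

\end{document}
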